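\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\toP}{\stackrel{\mathcal P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}

\begin{document}

\title{\bf Slow Rates, Condensation and Collapse of the Minimum Penalized $S$-Divergence Estimators under Misspecified Discrete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An empty cell penalty makes an $S$-divergence finite on every sample, even when its population value is infinite. This paper asks what the minimum penalized $S$-divergence estimator then estimates, and how fast, if the data have a lighter tail than the model. For the usual count models and an arbitrary true distribution, we identify its almost sure limit. We give necessary and sufficient conditions for each rate $n^{-\kappa}$, $0<\kappa\le 1/2$, and for asymptotic normality. The penalty can destroy the $\sqrt n$-consistency of an estimator that is asymptotically normal without it, and the limit theorem of Ghosh and Basu (2017) fails as stated. For the divergences that are undefined without a penalty, we find three regimes besides the normal one: non-normal limits at a slower polynomial rate, condensation at a logarithmic rate, and collapse to the degenerate model. Collapse occurs for a generic true distribution, in the sense of Baire. A clipped version of the penalty removes these failures and keeps the efficiency at the model.
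\end{abstract}

\section{Introduction}

Minimum divergence methods are meant for data which the model describes only approximately. The $S$-divergence family (Ghosh et al., 2017) contains the power divergences and the density power divergences, and its members with a negative tuning parameter $\lambda$ strongly discount outliers. The same members give a large weight to inliers, that is, to cells with too few observations. When the exponent $A=1+\lambda(1-\alpha)$ is zero or negative, one empty cell makes the divergence infinite.

A standard remedy assigns a chosen weight $h$ to the empty cells (Harris and Basu, 1994; Mandal, Basu and Pardo, 2010). Ghosh and Basu (2017) extended it to all $S$-divergences, including those with $A\le0$. They reported substantial small sample gains and stated that the first order asymptotics are unchanged. Their family includes Neyman's chi-square with the empty bins omitted, a common way to fit a histogram.

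The penalty repairs the sample divergence only. If the true distribution $g$ has full support, the population divergence does not involve $h$, and it is still infinite when $A\le0$ and $g$ is much lighter in the tail than the model $f_\theta$. The estimator is nevertheless defined for every sample. It is natural to ask what it estimates, and whether the penalty remains negligible when the whole tail consists of inliers. Underdispersed counts fitted by a Poisson model are a typical case.

The available limit theory does not answer this question. Simpson (1987) and Lindsay (1994) gave sufficient conditions for the asymptotic normality of unpenalized minimum disparity estimators. Ghosh (2015), Ghosh and Basu (2017) and, for a larger family, Roy et al.\ (2026) assume that $(g/f_\theta)^{A-1}$ is uniformly bounded. For $A<1$ this means $f_\theta\le Cg$, which excludes the inliers in question. Welz (2026) treats contaminated models on countable spaces, but requires continuity at the empty cells and takes the negligibility of the linearization error as a hypothesis. The closest negative result known to us concerns a different problem: Schennach (2007) showed that empirical likelihood can lose $\sqrt n$-consistency under misspecified moment conditions.

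The new results are as follows. Theorem \ref{T:rate} characterizes the rates of convergence and the asymptotic normality of the penalized estimator, with no tail condition on $g$. It shows that, off the model, the penalty can be a first order effect, and it yields a counterexample to Theorem 4.3 of Ghosh and Basu (2017). Theorem \ref{T:nonnormal} gives the limit laws that replace the normal one. Theorems \ref{T:generic}--\ref{T:collapse} describe what happens when the infinite values of the population divergence determine the fit. The estimator then either approaches the edge of the region where the divergence is finite, at a logarithmic rate, or tends to the point mass at zero. We obtain the exact asymptotics in both cases; they do not depend on $h$.

Section \ref{S:limit} defines the estimator and finds its limit. Section \ref{S:rate} treats rates and limit laws, and Section \ref{S:cond} treats condensation and collapse. Section \ref{S:ex} exhibits all the regimes with standard distributions. Section \ref{S:clip} studies a clipped penalty, and Section \ref{S:end} concludes.

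\section{The Minimum Penalized $S$-Divergence Estimator (MPSDE) and its Almost Sure Limit}\label{S:limit}

Let $X_1,X_2,\ldots$ be independent with probability mass function (pmf) $g$ on $\{0,1,\ldots\}$. Let $\chi_g$ be the support of $g$, and let $r_n$ be the relative frequencies of the first $n$ observations. The model is a family of pmfs $f_\theta$ indexed by a compact set $\Theta\subset\mathbb R^p$, with each $f_\theta(x)$ continuous in $\theta$. We fix $h\ge0$, $0\le\alpha\le1$ and $\lambda\le0$ with $(\alpha,\lambda)\ne(0,0)$, and put
$$
A=1+\lambda(1-\alpha)\le1,\qquad B=1+\alpha-A>0,\qquad A_*=\max(A,\tfrac12)<1+\alpha .
$$
The letter $C$ denotes constants which depend on neither $n$ nor $x$.

For $t>0$ let $k(t)=(t^A-1)/A$, read as $\log t$ if $A=0$. Let $k_h$ extend $k$ by $k_h(0)=-h$. The penalized $S$-divergence of Ghosh and Basu (2017) is $D(r,f)=\sum_x d(r(x),f(x))$, where $d(0,y)=hy^{1+\alpha}$ and
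\begin{equation}\label{E:d}
d(r,y)=\frac1B\left\{r^{1+\alpha}-y^{1+\alpha}-(1+\alpha)y^{1+\alpha}k(r/y)\right\},\qquad r>0,
\end{equation}
with $d(r,0)=r^{1+\alpha}/B$ by continuity. We have $\partial d/\partial y=-(1+\alpha)y^\alpha k_h(r/y)$ and $d(r,r)=0$, so $d\ge0$. The ordinary $S$-divergence is the case $Ah=1$. The MPSDE $\hat\theta_n$ is any measurable minimizer of $D(r_n,f_\theta)$.

We will often use the identities
\begin{equation}\label{E:k}
k(st)=k(s)+s^Ak(t),\qquad t^A=1+Ak(t).
\end{equation}
The function $\phi=1+|k_h|$ satisfies
\begin{equation}\label{E:phi}
\phi(st)\le C\phi(s)\phi(t),\qquad \phi(t)\le Ct^{A_*}\ \ (t\ge1),\qquad \phi(t)\le 2t^{A-1}\ \ (0<t\le1).
\end{equation}
By (\ref{E:d}), $D(g,f)$ is finite if and only if $\sum_x\Lambda(x)<\infty$, where $\Lambda=f^{1+\alpha}\phi(g/f)$, and $\Lambda=0$ where $f=0$.

For $x\in\chi_g$ write $Y_x=r_n(x)/g(x)$ and $m_x=ng(x)$. Expressions multiplied by the indicator $I(Y_x>0)$ are zero when $Y_x=0$.

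\begin{lemma}\label{L:bin}
Uniformly in $x\in\chi_g$ and $n$, with $Y=Y_x$ and $m=m_x$:
\begin{itemize}
\item[(i)] $E\sup_n Y^{-b}I(Y>0)\le C_b$ for every $b\ge0$;
\item[(ii)] $E|k(Y)I(Y>0)-(Y-1)|+P(Y=0)\le C\min(1,m^{-1})$;
\item[(iii)] $E|k(Y)|I(Y>0)+P(Y=0)\le C\min(1,m^{-1/2})$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $T_j$ be the time of the $j$th occurrence of $x$. If $nr_n(x)=j\ge1$, then $n<T_{j+1}$, so $1/Y\le 2g(x)T_{j+1}/(j+1)$. The averages $T_j/j$ form a reverse martingale, and $P(g(x)T_1>t)\le e^{1-t}$. Doob's inequality with exponent $\max(b,2)$ gives (i).

On $\{Y\ge1/2\}$ we have $|k(Y)-(Y-1)|\le C\min\{|Y-1|,(Y-1)^2\}$. Also $E|Y-1|\le2$ and $E(Y-1)^2\le1/m$. The event $\{Y<1/2\}$ has probability at most $e^{-m/8}$ by Chernoff's bound, and on it the variable in (ii) is at most $1+2Y^{A-1}I(Y>0)$. By (i) and the Cauchy--Schwarz inequality, this event contributes at most $Ce^{-m/16}$. This proves (ii). Adding $E|Y-1|\le\min(2,m^{-1/2})$ gives (iii).
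\end{proof}

\begin{theorem}\label{T:limit}
For every $g$, with probability one, $D(r_n,f_{\hat\theta_n})\to\min_\theta D(g,f_\theta)$ and every limit point of $\hat\theta_n$ minimizes $D(g,f_\theta)$.
\end{theorem}
\begin{proof}
The minima exist because Fatou's lemma gives lower semicontinuity in $\theta$. Almost surely $r_n\to g$ pointwise and $r_n=0$ off $\chi_g$. On this event, if $\hat\theta_n\to\theta$ along a subsequence, then along it
$$\liminf D(r_n,f_{\hat\theta_n})\ge D(g,f_\theta),$$
again by Fatou's lemma. It remains to prove that $D(r_n,f)\to D(g,f)$ almost surely for a fixed minimizing $f$ with $D(g,f)<\infty$.

Put $\zeta_x=1+\sup_nY_x^{A-1}I(Y_x>0)$ on $\chi_g$, and $\zeta_x=1$ elsewhere. By (\ref{E:k}) and (\ref{E:phi}), $-k(r_n/f)\le C\phi(g/f)\zeta_x$ on the non-empty cells. Hence, for all $n$ and $x$,
$$0\le d(r_n(x),f(x))\le r_n(x)/B+C\Lambda(x)\zeta_x .$$
The series $\sum\Lambda(x)\zeta_x$ has finite expectation by Lemma \ref{L:bin}(i), and $\sum|r_n-g|\to0$. So the tails of the series $D(r_n,f)$ are uniformly small, and termwise convergence completes the proof.
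\end{proof}

\section{Asymptotic Properties of the MPSDE under Misspecified Discrete Models}\label{S:rate}

In this section $\theta^g$ is an interior point of $\Theta$ at which $D(g,f_\theta)$ attains a finite minimum. Write $u_\theta=\nabla\log f_\theta$, $f=f_{\theta^g}$, $u=u_{\theta^g}$ and $\ell=1-\log f$. We assume the following.
\begin{itemize}
\item[(C1)] On a ball around $\theta^g$, each $f_\theta(x)$ is positive and twice continuously differentiable, with $|u_\theta(x)|\le C\ell(x)$ and $\|\nabla u_\theta(x)\|\le C\ell(x)^2$.
\item[(C2)] As $x\to\infty$, $\limsup f(x+1)/f(x)<1$ and $|u(x+1)|/|u(x)|\to1$.
\item[(C3)] If $D(g,f_\theta)$ is finite and twice continuously differentiable near $\theta^g$, then $J=(1+\alpha)^{-1}\nabla^2D(g,f_\theta)|_{\theta=\theta^g}$ is nonsingular.
\end{itemize}
Conditions (C1) and (C2) concern only the model. They hold for the Poisson, geometric and negative binomial families, and they imply $\sum f^b<\infty$ for every $b>0$. Condition (C3) does not require the divergence to be finite near $\theta^g$.

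Near $\theta^g$ we have $\nabla D(r_n,f_\theta)=-(1+\alpha)\Psi(r_n,\theta)$, where
$$\Psi(r,\theta)=\sum_xk_h\big(r(x)/f_\theta(x)\big)f_\theta^{1+\alpha}(x)u_\theta(x).$$
Put $\Psi_n=\Psi(r_n,\theta^g)$. The results of this section hold for \emph{any} sequence $\hat\theta_n\toP\theta^g$ which solves $\Psi(r_n,\theta)=0$ with probability tending to one. By Theorem \ref{T:limit}, the MPSDE is such a sequence when $\theta^g$ is the only minimizer.

Two vectors are attached to each cell of $\chi_g$:
$$
w=f^Bg^Au,\qquad v=f^{1+\alpha}\{k(g/f)+h\}u .
$$
The first measures the effect on $\Psi$ of a proportional change in the count of the cell. The second measures the effect of emptying the cell. Put $\Delta=|v|+|w|$. Then $\Delta=f^{1+\alpha}|u|\,\pi(g/f)$, where $\pi(t)=t^A+|k(t)+h|$ satisfies
\begin{equation}\label{E:pi}
\pi(t)\asymp t^A+|1-Ah|\quad(A\ne0),\qquad \pi(t)\asymp1+|\log t|\quad(A=0).
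\end{equation}
Statements such as $\Delta=o(g^\kappa)$ refer to $x\to\infty$ within $\chi_g$. They are true by convention if $\chi_g$ is finite. We need three lemmas.

\begin{lemma}\label{L:sum}
Let $0<\kappa<\kappa'$. If $\Delta=O(g^\kappa)$, then $\sum_{x\in\chi_g}\Delta(x)\min(1,m_x^{-\kappa'})=O(n^{-\kappa})$. The same holds with $o$ in place of $O$.
\end{lemma}
\begin{proof}
Let $I_j=\{x:2^{-j-1}<g(x)\le2^{-j}\}$. These sets are finite and disjoint, so the least element $x_j$ of a non-empty $I_j$ tends to infinity with $j$. By (\ref{E:pi}), $\pi(st)\le Cs^{A_*}\pi(t)$ for $s\ge1/2$. Hence (C2) gives a $\varrho<1$ such that, for large $j$ and $x\in I_j$,
$$
\Delta(x)\le C\Delta(x_j)\left\{\frac{f(x)}{f(x_j)}\right\}^{1+\alpha-A_*}\frac{|u(x)|}{|u(x_j)|}\le C\Delta(x_j)\varrho^{x-x_j}.
$$
Thus $\sum_{I_j}\Delta=\epsilon_j2^{-j\kappa}$, where $\epsilon_j$ is bounded in the first case and tends to zero in the second. The sum in the lemma is at most
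$$Cn^{-\kappa}\sum_j\epsilon_j\min\big\{(2^j/n)^{-\kappa},(2^j/n)^{\kappa'-\kappa}\big\}.$$
The weights here decrease geometrically on both sides of $j=\log_2n$, which gives both claims.
\end{proof}

The next lemma shows that the effect of one sparse cell cannot be cancelled by the other cells, however irregular $g$ may be.

\begin{lemma}\label{L:cell}
Let $0<\kappa\le1/2$. If $n^\kappa\Psi_n=O_p(1)$, then $\Delta=O(g^\kappa)$. If $n^\kappa\Psi_n$ has a normal limit law, possibly degenerate, then $\Delta=o(g^\kappa)$.
\end{lemma}
\begin{proof}
Let $x\to\infty$ along any sequence in $\chi_g$ and take $n=\lfloor1/g(x)\rfloor$, so that $m_x\to1$. Generate the sample as follows. Draw $X_1',\ldots,X_n'$ from $g$ conditioned to avoid $x$, and call their relative frequencies $r_n'$. Then replace each of them by $x$, independently, with probability $g(x)$. The number $N$ of replacements is independent of $\Psi_n'=\Psi(r_n',\theta^g)$ and converges in law to a Poisson variable $P$ with mean one.

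Both $N$ and the largest replaced value are $O_p(1)$. For each fixed $y\in\chi_g$ we have $r_n'(y)\toP g(y)>0$, and $k$ is smooth on $(0,\infty)$. So the replacements change the terms of $\Psi$ other than the one at $x$ by $O_p(1/n)$ in total. By (\ref{E:k}),
$$\Psi_n=\Psi_n'+\{v(x)+w(x)k(N/m_x)\}I(N>0)+O_p(1/n).$$

Suppose that $n^\kappa\Psi_n$ is tight. The events $N=0,1,2$ have probabilities bounded away from zero. Conditioning on $N=0$ shows that $n^\kappa\Psi_n'$ is tight. Conditioning on the other two then shows that $n^\kappa\{v(x)+w(x)k(j/m_x)\}$ is bounded for $j=1,2$. As $k(2)\ne k(1)$, $n^\kappa\Delta(x)$ is bounded.

Suppose further that the limit is normal. Take any subsequence along which $n^\kappa v(x)\to v_0$, $n^\kappa w(x)\to w_0$ and $n^\kappa\Psi_n'$ converges in law. Then $\{v_0+w_0k(P)\}I(P>0)$ is an independent summand of a normal vector. By the theorem of Cram\'er (1936), independent summands of a normal variable are normal. So each coordinate of this discrete vector is constant, which forces $v_0=w_0=0$.
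\end{proof}

\begin{lemma}\label{L:hess}
(i) The supremum of $\|\nabla\Psi(r_n,\theta)\|$ over $|\theta-\theta^g|\le1/\log n$ is $O_p(\log^2n)$.

(ii) Suppose that $\Delta=O(g^\kappa)$ for some $\kappa>0$. Then $D(g,f_\theta)$ is finite and twice continuously differentiable near $\theta^g$, $\sum\Delta<\infty$, $\Psi(g,\theta^g)=0$, and
$$\Psi_n=\{J+o_p(1)\}(\hat\theta_n-\theta^g).$$
\end{lemma}
\begin{proof}
The derivative of a term of $\Psi(r,\theta)$ is
$$f_\theta^{1+\alpha}\left[k_h(r/f_\theta)\{(1+\alpha)u_\theta u_\theta^T+\nabla u_\theta\}-(r/f_\theta)^AI(r>0)u_\theta u_\theta^T\right].$$
For $|\theta-\theta^g|\le\eta$ with $\eta$ small, (C1) gives $|\log(f_\theta/f)|\le C\eta\ell$. By (\ref{E:k}) and (\ref{E:phi}), the term and its derivative are then bounded by
\begin{equation}\label{E:env}
C\ell^2e^{C\eta\ell}f^{1+\alpha}\phi(r/f).
\end{equation}
Moreover, (\ref{E:phi}) and Lemma \ref{L:bin}(iii) give
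\begin{equation}\label{E:mean}
E\{f^{1+\alpha}\phi(r_n/f)\}\le C\Lambda .
\end{equation}

(i) Take $\eta=1/\log n$. Since $\sum\Lambda<\infty$, the cells with $\ell\le K\log n$ contribute $O_p(\log^2n)$ for any fixed $K$. A positive $r_n(x)$ lies in $[1/n,1]$, so $\phi(r_n/f)\le Cn^{1-A}f^{-A_*}$. With $b=(1+\alpha-A_*)/4$ and $n$ large, the other cells therefore contribute at most
$$Cn^{1-A}\sum_{\ell>K\log n}f^{2b}\le Cn^{1-A-Kb}\sum f^b.$$
This is bounded when $K$ is large.

(ii) We claim that $\Lambda\le Cf^b$ for some $b>0$. If $g\ge f$, then $\Lambda\le Cf^{1+\alpha-A_*}$. If $g=0$, or if $g<f$ and $A>0$, then $\Lambda\le Cf^{1+\alpha}$. There remains the case $0<g<f$ with $A\le0$. For any $\epsilon>0$, (C2) gives $|u|\ge f^\epsilon$ for large $x$. So $|w|\le Cg^\kappa$ implies $f^{B+\epsilon}\le Cg^{\kappa+|A|}$. For $A=0$ this gives $\Lambda\le Cf^{1+\alpha}\ell$. For $A<0$ it gives
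$$\Lambda\le Cf^Bg^A\le Cf^{B-(B+\epsilon)|A|/(\kappa+|A|)},$$
and the exponent is positive for small $\epsilon$. This proves the claim.

Hence $\sum\ell^2e^{C\eta\ell}\Lambda<\infty$ for a small fixed $\eta$, and $\sum\Delta\le C\sum\ell\Lambda<\infty$. By (\ref{E:env}), $D(g,f_\theta)$ may be differentiated twice term by term. So $\Psi(g,\theta^g)=0$ and $J=-\nabla\Psi(g,\theta^g)$. By (\ref{E:env}) and (\ref{E:mean}), the tails of the series $\nabla\Psi(r_n,\theta)$ have small expected supremum over the $\eta$-ball, uniformly in $n$. Each single term converges uniformly on the ball. Thus $\nabla\Psi(r_n,\cdot)\to\nabla\Psi(g,\cdot)$ uniformly, in probability. Integration along the segment from $\theta^g$ to $\hat\theta_n$ completes the proof.
\end{proof}

\begin{theorem}\label{T:rate}
Assume (C1)--(C3), and let $g$ be otherwise arbitrary.
\begin{itemize}
\item[(a)] For $0<\kappa<1/2$, $\hat\theta_n-\theta^g=O_p(n^{-\kappa})$ if and only if $\Delta=O(g^\kappa)$. The same holds with $o_p$ and $o$.
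\item[(b)] $\hat\theta_n-\theta^g=O_p(n^{-1/2})$ if and only if $\sum_{\chi_g}|w|^2/g<\infty$ and $|v|=O(g^{1/2})$.
\item[(c)] $\sqrt n(\hat\theta_n-\theta^g)$ has a normal limit law if and only if $\sum_{\chi_g}|w|^2/g<\infty$ and $|v|=o(g^{1/2})$. The limit is then $N_p(0,J^{-1}VJ^{-1})$, where $V$ is the covariance matrix of $w(X_1)/g(X_1)$.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{Reduction to $\Psi_n$:} Suppose that $\hat\theta_n-\theta^g=O_p(n^{-\kappa})$ with $0<\kappa\le1/2$. Lemma \ref{L:hess}(i) gives $\Psi_n=O_p(n^{-\kappa/2})$, and Lemma \ref{L:cell} gives $\Delta=O(g^{\kappa/2})$. Note also that $\sum|w|^2/g<\infty$ implies $|w|=o(g^{1/2})$. So Lemma \ref{L:hess}(ii) applies under either side of each equivalence, and we may replace $\hat\theta_n-\theta^g$ by $J^{-1}\Psi_n$. Subtracting $\Psi(g,\theta^g)=0$ and using (\ref{E:k}), we get
\begin{equation}\label{E:Psi}
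\Psi_n=\sum_{x\in\chi_g}\{w(x)k(Y_x)I(Y_x>0)-v(x)I(Y_x=0)\}.
\end{equation}
Let $\bar\xi_n=\sum w(x)(Y_x-1)$, which is the centred sample mean of the vectors $w(X_i)/g(X_i)$. By Lemma \ref{L:bin},
\begin{equation}\label{E:two}
E|\Psi_n|\le C\sum\Delta(x)\min(1,m_x^{-1/2}),\qquad E|\Psi_n-\bar\xi_n|\le C\sum\Delta(x)\min(1,m_x^{-1}).
\end{equation}

\textit{Sufficiency:} For (a), apply Lemma \ref{L:sum} to the first bound in (\ref{E:two}). Applied to the second bound, it shows that $\Psi_n-\bar\xi_n$ is $O_p(n^{-1/2})$ in (b) and $o_p(n^{-1/2})$ in (c). The central limit theorem for $\bar\xi_n$ finishes both cases.

\textit{Necessity:} Lemma \ref{L:cell} gives all the required bounds on $\Delta$ and $v$. In (b) and (c) it follows, as above, that $\Psi_n-\bar\xi_n=O_p(n^{-1/2})$. Hence $\sqrt n\,\bar\xi_n$ is tight. For independent and identically distributed summands this forces a finite second moment (Ledoux and Talagrand, 1991, Section 10.1), that is, $\sum|w|^2/g<\infty$.
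\end{proof}

Define the \emph{rate exponent} $\kappa^*$ as the supremum of those $\kappa\in[0,1/2]$ for which $\hat\theta_n-\theta^g=O_p(n^{-\kappa})$. Let $\tau=\liminf\log f(x)/\log g(x)$ as $x\to\infty$ in $\chi_g$, with $\tau=\infty$ if $\chi_g$ is finite.

\begin{corollary}\label{C:exp}
Under (C1)--(C3),
$$\kappa^*=\min\{\tfrac12,\ A+B\tau,\ (1+\alpha)\tau\},$$
where the last entry is omitted in the unpenalized case $Ah=1$. Moreover:
\begin{itemize}
\item[(a)] If $A<0$, then for every $h$ both $\sqrt n$-consistency and asymptotic normality are equivalent to $\sum_{\chi_g} f^{2B}g^{2A-1}|u|^2<\infty$.
\item[(b)] If $A\ge1/2$, the unpenalized estimator is always asymptotically normal. For any $h\ne1/A$, the penalized one is so if and only if $f^{1+\alpha}|u|=o(g^{1/2})$.
\end{itemize}
\end{corollary}
\begin{proof}
The formula follows from Theorem \ref{T:rate}(a) and (\ref{E:pi}), because (C2) gives $|u|=f^{o(1)}$. For $A\ne0$ we have $Av=w-(1-Ah)f^{1+\alpha}u$. If $A<0$, then $f^{1+\alpha}|u|\le|w|$ where $g\le f$, and $f^{1+\alpha}|u|=o(g^{1/2})$ where $g>f$. This gives (a). If $A\ge1/2$, then $|w|^2/g\le f^{2B}|u|^2$ is summable, which gives (b).
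\end{proof}

For the unpenalized Hellinger distance, normality off the model goes back to Simpson (1987). When $\kappa^*<1/2$, the cells with bounded expected counts dominate (\ref{E:Psi}). As for maxima of discrete samples (Anderson, 1970), the limits are then taken along subsequences.

\begin{theorem}\label{T:nonnormal}
Assume (C1)--(C3), $p=1$ and $0<\kappa^*<1/2$. Suppose that $g(x+1)/g(x)\to q\in(0,1)$, $f(x+1)/f(x)\to q^\tau$ and $u(x+1)/u(x)\to1$. Let $A_0=A$ if $A<0$ or $Ah=1$, and $A_0=0$ otherwise. Along any sequence of sample sizes and cells $x_n$ with $ng(x_n)\to t\in(0,\infty)$,
$$
\frac{J(\hat\theta_n-\theta^g)}{v(x_n)}\toD\sum_{j\in\mathbb Z}q^{j\kappa^*}\left\{\left(\frac{P_j}{tq^j}\right)^{A_0}I(P_j>0)-1\right\},
$$
where the $P_j$ are independent Poisson variables with means $tq^j$.
\end{theorem}
\begin{proof}
Since $\kappa^*<1/2$, we have $\tau<1$ and $g/f\to0$. It follows that $w/v\to A_0$ and $v(x+1)/v(x)\to q^{\kappa^*}$. Divide (\ref{E:Psi}) by $v(x_n)$ and index its terms by $j=x-x_n$. Any finite set of these counts converges jointly to the corresponding $P_j$, so the terms converge jointly to those displayed. For each $\delta>0$, the ratio limits and Lemma \ref{L:bin}(iii) bound the expected modulus of the $j$th term by $Ce^{\delta|j|}q^{j\kappa^*}\min(1,q^{-j/2})$, uniformly in large $n$. This is summable over $\mathbb Z$ for small $\delta$. Hence $\Psi_n/v(x_n)$ has the stated limit, and Lemma \ref{L:hess}(ii) applies.
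\end{proof}

\section{Infinite Population Divergence: Condensation and Collapse}\label{S:cond}

We now take a power series model $f_\theta(x)=c_x\theta^x/Z(\theta)$, with $c_0=1$ and all $c_x>0$. The parameter space is $[0,\theta_{\max}]$, where $\theta_{\max}$ is below the radius of convergence of $Z$. The pmf $f_0$ is the point mass at zero, and $D(g,f_0)$ is always finite.

\begin{theorem}\label{T:generic}
Let $A\le0$. The pmfs $g$ under which $\hat\theta_n\to0$ almost surely contain a dense $G_\delta$ set for the total variation distance.
\end{theorem}
\begin{proof}
For $y>0$ we have $d(r,y)\to\infty$ as $r\downarrow0$, and $d(r,\cdot)$ increases on $[r,\infty)$. So there are $\epsilon_x>0$ such that $d(r,y)\ge1$ whenever $0<r<\epsilon_x$ and $y\ge c_xx^{-x}$. For each $j\ge1$, the set of $g$ with $0<g(x)<\epsilon_x$ for some $x\ge j$ is open and dense. The intersection of these sets is dense by Baire's theorem. If $g$ lies in it and $\theta>0$, then $D(g,f_\theta)=\infty$, because $f_\theta(x)\ge c_xx^{-x}$ for large $x$. Now apply Theorem \ref{T:limit}.
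\end{proof}

For the rest of this section let $A=-a<0$, so that $B>1$. Put $\beta_x=c_x^Bg(x)^A$ on $\chi_g$, and let $\theta_c^B$ be the radius of convergence of $\sum_{\chi_g}\beta_xz^x$. Then $D(g,f_\theta)$ is finite for $\theta<\theta_c$ and infinite for $\theta>\theta_c$.

We speak of \emph{collapse} when $\theta_c=0$, and of \emph{condensation} when $\theta_c\in(0,\theta_{\max})$ is the unique minimizer. The second term is borrowed from random allocations, where a parameter is likewise stopped by a radius of convergence (Janson, 2012). Under (C1) and (C2), condensation rules out every polynomial rate. Indeed, the reduction step in the proof of Theorem \ref{T:rate} shows that such a rate would make $D(g,f_\theta)$ finite near $\theta_c$. We now find the true rates.

From (\ref{E:d}),
\begin{equation}\label{E:dec}
D(r_n,f_\theta)=R_n(\theta)+\frac{1+\alpha}{aB}\,\frac{S_n(\theta)}{Z(\theta)^{B}},\qquad S_n(\theta)=\sum_{x\in\chi_g}\beta_xY_x^AI(Y_x>0)\theta^{Bx},
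\end{equation}
where
$$R_n(\theta)=\frac1B\sum r_n^{1+\alpha}-\frac1a\sum_{r_n>0}f_\theta^{1+\alpha}+h\sum_{r_n=0}f_\theta^{1+\alpha}.$$
Let $R$ be the same expression with $g$ in place of $r_n$. Since $\sum_x\sup_\theta\{f_\theta(x)+|\nabla f_\theta(x)|\}<\infty$, almost surely $R_n\to R$ and $R_n'\to R'$ uniformly.

Assume that
\begin{itemize}
\item[(G)] $g(x)>0$ for all $x$, and $\limsup g(x+1)/g(x)<1$.
\end{itemize}
Let $M_n=\max(X_1,\ldots,X_n)$ and $L=L_n=\max\{x:m_x\ge1\}$, which tends to infinity. For some $\varrho<1$ we have $m_x\ge C^{-1}\varrho^{x-L}$ for $x\le L$ and $m_x\le C\varrho^{x-L}$ for $x>L$. Consequently
\begin{equation}\label{E:cut}
M_n-L=O_p(1),\qquad E\big|Y_x^AI(Y_x>0)-I(x\le L)\big|\le C\varrho^{|x-L|/2}.
\end{equation}
For $x\le L$ the second bound follows from Lemma \ref{L:bin}(iii). For $x>L$ it follows from $Y_x^AI(Y_x>0)\le m_x^aI(Y_x>0)$ and $P(Y_x>0)\le m_x$.

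\begin{theorem}[Condensation]\label{T:cond}
Let $A<0$ and assume (G). Suppose that $\theta_c\in(0,\theta_{\max})$ is the unique minimizer of $D(g,f_\theta)$, and that the left derivative there is $-\psi<0$. Suppose also that $f_{\theta_c}(x)^Bg(x)^A\sim\gamma x^{-s}$, with $\gamma>0$ and $s>2$. Then, for every $h$,
$$
BM_n\log\frac{\hat\theta_n}{\theta_c}-(s-2)\log M_n-\log\log M_n\toP\log\frac{a(s-2)\theta_c\psi}{(1+\alpha)\gamma}.
$$
\end{theorem}
\begin{proof}
Write $\theta=\theta_ce^{t/B}$ and $b_x=f_{\theta_c}(x)^Bg(x)^A$. The last term of (\ref{E:dec}) is $W(t)F_n(t)$, where
$$W(t)=\frac{1+\alpha}{aB}\left\{\frac{Z(\theta_c)}{Z(\theta)}\right\}^B,\qquad F_n(t)=\sum b_xY_x^AI(Y_x>0)e^{tx}.$$
Let $\hat t$ correspond to $\hat\theta_n$. By Theorem \ref{T:limit}, almost surely $\hat t\to0$ and the minimum values converge, so $F_n(\hat t)\to\sum b_x$. The $t$-derivative of the sample divergence vanishes at $\hat t$. The left $t$-derivative of the population divergence at $0$ is $-\theta_c\psi/B$. Subtracting these two equations gives
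\begin{equation}\label{E:excess}
F_n'(\hat t)\to\sum xb_x+\frac{a\theta_c\psi}{1+\alpha}\qquad\mbox{almost surely.}
\end{equation}

Fix $y\in\mathbb R$ and let $t=t_n(y)=\{(s-2)\log L+\log\log L+y\}/L$. By (\ref{E:cut}),
$$
E\Big|F_n'(t)-\sum_{x\le L}xb_xe^{tx}\Big|\le C\sum_{x\ge1}x^{1-s}e^{tx}\varrho^{|x-L|/2}\le CL^{1-s}e^{tL}\to0 .
$$
Split the deterministic sum at $L/\log^2L$ and at $(1-\epsilon)L$. On the first range $e^{tx}\to1$ uniformly, so this part tends to $\sum xb_x$. The second part is at most $Ce^{(1-\epsilon)tL}(L/\log^2L)^{2-s}$, which tends to zero. The third part equals, up to a factor $1+O(\epsilon)+o(1)$,
$$\gamma L^{1-s}e^{tL}/t\to\gamma e^y/(s-2).$$
Letting $\epsilon\downarrow0$, we obtain $F_n'(t_n(y))\toP\sum xb_x+\gamma e^y/(s-2)$.

Let $y^*$ be the constant in the theorem. Since $F_n'$ is increasing, (\ref{E:excess}) shows that, for each $\delta>0$, $t_n(y^*-\delta)<\hat t<t_n(y^*+\delta)$ with probability tending to one. This is the assertion with $L$ in place of $M_n$, and (\ref{E:cut}) allows the exchange.
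\end{proof}

The proof shows that the positive excess in (\ref{E:excess}) is supplied by the cells above $(1-\epsilon)M_n$. A vanishing fraction of the sample thus carries a fixed share of the estimating equation.

\begin{theorem}[Collapse]\label{T:collapse}
Let $A<0$ and assume (G). If $\beta_x^{1/x}\sim\gamma x^\sigma$ with $\gamma,\sigma>0$, then, for every $h$,
$$(\gamma M_n^\sigma)^{1/B}\,\hat\theta_n\toP1 .$$
\end{theorem}
\begin{proof}
Fix $0<\epsilon<1$ and put $\theta_\pm=(1\pm\epsilon)(\gamma L^\sigma)^{-1/B}$. Choose $\delta>0$ with
$$(1-\epsilon)^B(1+\delta)^\sigma<1<(1+\epsilon)^B(1-\delta)^\sigma.$$
By (\ref{E:cut}), it suffices to show that $P(\theta_-\le\hat\theta_n\le\theta_+)\to1$.

\textit{Upper bound:} At $x=\lfloor(1-\delta)L\rfloor$ we have $Y_x\toP1$ and
$$\beta_x\theta_+^{Bx}=\{(1+\epsilon)^B(1-\delta)^\sigma+o(1)\}^x\to\infty.$$
By (\ref{E:dec}), $\inf_{\theta\ge\theta_+}D(r_n,f_\theta)\toP\infty$, while $D(r_n,f_0)$ stays bounded.

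\textit{Lower bound:} The maximum of $\beta_x^{1/x}\theta_-^B$ over $1\le x\le(1+\delta)L$ is eventually below some $\varrho_1<1$. Hence, by Lemma \ref{L:bin}(i),
$$
E\big[S_n'(\theta_-)I\{M_n\le(1+\delta)L\}\big]\le C\theta_-^{B-1}\sum_{x\ge1}x^{1+\sigma}\varrho_1^{x-1}\to0.
$$
Since $B>1$, $S_n'$ is nonnegative and increasing. Therefore $S_n'\toP0$ and $S_n\toP g(0)^A$, uniformly on $[0,\theta_-]$. Direct differentiation gives $Z'(0)=c_1$ and $R'(0)\le(1+\alpha)c_1/a$. So, uniformly on $[0,\theta_-]$,
$$\frac{d}{d\theta}D(r_n,f_\theta)\le\frac{(1+\alpha)c_1}{a}\{1-g(0)^A\}+o_p(1).$$
The constant is negative because $g(0)<1$. Hence, with probability tending to one, no minimizer lies below $\theta_-$.
\end{proof}

\section{Illustrations}\label{S:ex}

In the first three examples $\theta_{\max}$ is taken larger than the population minimizer.

\medskip\noindent
\textit{Underdispersed counts and the Poisson model.}
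Let $g(x)\propto\mu^x/(x!)^\nu$ with $\nu>1$, a Conway--Maxwell--Poisson law, so that $\tau=1/\nu$. Take $\alpha=0$ and $A\ne0$. Then $D(g,f_\theta)=(1-\sum f_\theta^Bg^A)/(AB)$.

First let $B+A\nu>0$. Let $X$ have pmf $\omega\propto f_\theta^Bg^A$, with mean $e_\theta$. The derivative of the divergence has the sign of $-A(e_\theta-\theta)$, and
$$\frac{d\log(e_\theta/\theta)}{d\log\theta}=\frac{B\,\mathrm{Var}\,X}{e_\theta}-1 .$$
We have $\mathrm{Var}\,X-e_\theta=\mathrm{Cov}(X,\rho(X))$, where $\rho(x)=(x+1)\omega(x+1)/\omega(x)\propto(x+1)^{-A(\nu-1)}$. This covariance has the sign of $-A=B-1$. So the displayed derivative has that sign and has modulus at least $|A|$. The minimizer is therefore unique, positive and nondegenerate, and Corollary \ref{C:exp} applies.

If $B+A\nu<0$, Theorem \ref{T:collapse} gives, in probability,
$$\hat\theta_n\sim\mu^{a/B}\left(\frac{e\nu\log\log n}{\log n}\right)^{(a\nu-B)/B}.$$
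Table \ref{TAB} lists four cases.

\begin{table}[ht]
\centering
\caption{The MPSDE of a Poisson mean with $\alpha=0$, when $g(x)\propto\mu^x/(x!)^\nu$ and $\nu>1$}\label{TAB}
\begin{tabular}{ll|ccc}\hline
$\lambda$ & $h$ & Normal limit & Slower polynomial rate & Collapse\\\hline
$-0.5$ & $2$ & all $\nu$ & -- & --\\
$-0.5$ & $\ne2$ & $\nu<2$ & $\nu>2$: $\kappa^*=1/\nu$ & --\\
$-1.5$ & any & $\nu<3/2$ & $3/2<\nu<3$: $\kappa^*=(3/\nu-1)/2$ & $\nu>3$\\
$-2$ & any & $\nu<4/3$ & $4/3<\nu<2$: $\kappa^*=2/\nu-1$ & $\nu>2$\\\hline
\end{tabular}
\end{table}

\medskip\noindent
\textit{Negative binomial counts and the geometric model.}
Take Neyman's chi-square ($A=-1$, $B=2$), $f_\theta(x)=(1-\theta)\theta^x$ and $g(x)\propto\binom{x+s}{x}q^x$, with $s>2$ and $0<q<1$. Then $\theta_c=\sqrt q$ and
\begin{equation}\label{E:G}
2D(g,f_\theta)+1\propto(1-\theta)^2G(z),\qquad z=\theta^2/q,\qquad G(z)=\sum\omega_xz^x,
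\end{equation}
where $\omega_x=1/\binom{x+s}{x}=s\int_0^1t^x(1-t)^{s-1}dt$.

The derivative of (\ref{E:G}) has the sign of $zG'-\theta(zG'+G)$, which is that of $\sqrt z\,Q(z)-\sqrt q$. Here $Q(z)$ is the average of the increasing function $(x+1)/(x+1+s)$ under the weights $(x+1)\omega_xz^x$. Thus $Q$ is increasing and $Q(0)=1/(s+1)$. The integral formula gives $G(1)=s/(s-1)$ and $G(1)+G'(1)=s/(s-2)$, so $Q(1)=1/(s-1)$.

For $q<(s-1)^{-2}$ the minimizer is unique and nondegenerate. It solves $zQ(z)^2=q$, and $|w|^2/g\asymp x^{2-3s}(z^2/q)^x$. For $q>(s-1)^{-2}$ the minimizer is $\theta_c$, with a negative left derivative. We conclude as follows.
\begin{itemize}
\item If $q\le(s+1)^{-4}$, then $z^2\le q$ and the MPSDE is asymptotically normal.
\item If $(s-1)^{-4}\le q<(s-1)^{-2}$, then $z^2>q$ and Theorem \ref{T:nonnormal} holds with $\kappa^*=\log z/\log q$.
\item If $q>(s-1)^{-2}$, Theorem \ref{T:cond} gives
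$$\frac{\log n}{\log\log n}\,(\hat\theta_n-\sqrt q)\toP\frac{s-2}{2}\sqrt q\,\log\frac1q .$$
\end{itemize}

\noindent
\textit{Contamination at one point.}
The slow rates also occur in the gross error model. Keep the last model and divergence, and let $g=(1-\epsilon)f_q+\epsilon\delta_1$, with $\epsilon\in(0,1)$ fixed. Then (\ref{E:G}) holds with $\omega_1=O(q)$ and all other $\omega_x=1$. The derivative has the sign of
$$-1+\sum_{x\ge1}\omega_xq^{-x}\theta^{2x-1}\{x-(x+1)\theta\}.$$
For $q\le1/16$ this increases on $(0,\sqrt q)$ from $-1$ to $\infty$, with a positive derivative. So the minimizer is unique and nondegenerate.

It solves $zG'/G=\theta/(1-\theta)$. As $q\to0$ this forces $z\to0$. Since $\omega_1z=O(\theta^2)$, it follows that $2z^2\sim\theta$. Thus $\theta^g\sim(q^2/2)^{1/3}$ and $\kappa^*\to1/3$. For every contamination level, the MPSDE therefore fails to be $\sqrt n$-consistent for its own target when $q$ is small.

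\medskip\noindent
\textit{A counterexample.}
Theorem 4.3 of Ghosh and Basu (2017) asserts that, under Conditions (SA1)--(SA7) of Ghosh (2015), the penalized estimating equation has a consistent and asymptotically normal sequence of roots. Take the Poisson model on $[1/2,2]$, with $\lambda=0$, $0<\alpha\le1$ and $h\ne1$. Let $g$ be proportional to $f_1(x)$ for $x\le K$ and to $f_1(x)^5$ for $x>K$.

As $K\to\infty$, $D(g,f_\theta)$ and its first two derivatives converge uniformly to those of $D(f_1,f_\theta)$. So for large $K$ the minimizer is unique, interior and nondegenerate. The model is smooth and identifiable, and $g$ has full support, so (SA1)--(SA4) hold. The summability and domination conditions (SA5) and (SA6) hold because $f_\theta^\alpha$ decays faster than exponentially. Condition (SA7), the boundedness of $(g/f_\theta)^{A-1}$, is trivial since $A=1$.

Yet $\tau=1/5$, so $\kappa^*=(1+\alpha)/5<1/2$ for every consistent sequence of roots. The step of their proof which fails is the claim that $\sum_{r_n=0}f^{1+\alpha}u=o_p(n^{-1/2})$.

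\section{A Clipped Penalty}\label{S:clip}

The failures above arise because a sparse cell is weighted differently from an empty one. This suggests capping the weight of every inlier at $h$. Clipping of this kind was used for the likelihood disparity by Ruckstuhl and Welsh (2001); see also Welz (2026). We show that it removes the need for any tail condition on $g$.

Let $h>0$ and $Ah<1$, and let $t_h\in(0,1)$ solve $k(t_h)=-h$. Define
$$\tilde k(t)=k(\max(t,t_h)),\qquad \tilde d(r,y)=-(1+\alpha)\int_r^yz^\alpha\tilde k(r/z)\,dz,$$
and let $\tilde D$ be the sum of $\tilde d$ over the cells. Then $\tilde d(r,y)=d(r,y)$ if $r=0$ or $r\ge t_hy$. Let $\tilde\theta_n$ minimize $\tilde D(r_n,f_\theta)$, and put $\psi_x(r,\theta)=\tilde k(r/f_\theta(x))f_\theta^{1+\alpha}(x)u_\theta(x)$.

\begin{theorem}\label{T:clip}
Suppose that $\tilde D(g,f_\theta)$ has a unique minimizer $\theta^*$. Then the minimizing functional is continuous at $g$ in total variation, and $\tilde\theta_n\to\theta^*$ almost surely.

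Suppose also that $\theta^*$ is interior, that (C1) and (C2) hold at $\theta^*$ with $f=f_{\theta^*}$ and $u=u_{\theta^*}$, that $g(x)\ne t_hf(x)$ for all $x$, and that $\tilde J=-\sum_x\nabla\psi_x(g(x),\theta^*)$ is nonsingular. Then
$$\sqrt n(\tilde\theta_n-\theta^*)\toD N_p(0,\tilde J^{-1}\tilde V\tilde J^{-1}),$$
where $\tilde V$ is the covariance matrix under $g$ of $\tilde k'(g/f)f^\alpha u$. If $g=f$, this is the limit law of the MPSDE.
\end{theorem}
\begin{proof}
\textit{Consistency:} The function $\tilde d$ is continuous on $[0,1]^2$ and $0\le\tilde d(r,y)\le r/B+hy$. So $\tilde D$ is jointly continuous in total variation. Scheff\'e's lemma and the compactness of $\Theta$ give the first two claims.

\textit{Asymptotic Normality:} We have $0\le\tilde k'(t)\le Ct^{A_*-1}$ for $t\ne t_h$. Hence, on a small $\eta$-ball, $\psi_x(r,\cdot)$ is Lipschitz with the summable constant $C\ell^2e^{C\eta\ell}f^{1+\alpha-A_*}$, uniformly in $r\in[0,1]$. Each $\psi_x$ is continuously differentiable near $(g(x),\theta^*)$. The estimating equation and dominated convergence therefore give
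$$\sum_x\psi_x(r_n(x),\theta^*)=\{\tilde J+o_p(1)\}(\tilde\theta_n-\theta^*).$$
Next, $|r^{A_*}-g^{A_*}|\le g^{A_*-1}|r-g|$ and $A_*\ge1/2$. So
$$\sqrt n\,\{\psi_x(r_n(x),\theta^*)-\psi_x(g(x),\theta^*)\}$$
has $L^2$ norm at most $C\ell f^{1+\alpha-A_*}$, which is summable. Its linearization $\sqrt n\,\tilde k'(g/f)f^\alpha u\,(r_n-g)$ obeys the same bound, and $\tilde V$ is finite. Since $\sum_x\psi_x(g(x),\theta^*)=0$, the delta method on finitely many cells and this bound on the rest give $\sqrt n\sum_x\psi_x(r_n(x),\theta^*)\toD N_p(0,\tilde V)$. Finally, $\tilde k=k$ near $1$, so $\tilde J=J$ and $\tilde V=V$ when $g=f$.
\end{proof}

\section{Conclusions and Discussions}\label{S:end}

At a model satisfying (C1)--(C3), Theorem \ref{T:rate} confirms that the empty cell penalty costs nothing to first order. Off the model, its effect depends on $A$.
\begin{itemize}
\item For $A>0$, any weight other than $1/A$ limits the rate exponent to $(1+\alpha)\tau$. For the penalized Hellinger distance, normality is lost once $g$ falls to about the square of the fitted probabilities in the tail.
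\item For $A\le0$, the penalty makes the sample divergence finite, but the infinite population divergence still governs the estimator. No choice of $h$ prevents collapse, nor, when $A<0$, condensation.
\item Applying the same weight as a cap on all inliers gives a continuous functional and a normal limit, and leaves the treatment of the empty cells unchanged.
\end{itemize}

These results are asymptotic and do not dispute the reported small sample gains under a correct Poisson model. We have not examined how much of that gain the clipped estimator retains. Condition (C2) excludes models with power law tails, and the exact rates of Section \ref{S:cond} were obtained only for $A<0$ and regular tails.

\begin{thebibliography}{99}
\bibitem{An} Anderson, C. W. (1970). Extreme value theory for a class of discrete distributions with applications to some stochastic processes. \emph{J. Appl. Probab.} 7, 99--113.
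\bibitem{Cr} Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41, 405--414.
\bibitem{G} Ghosh, A. (2015). Asymptotic properties of minimum $S$-divergence estimator for discrete models. \emph{Sankhy\=a A} 77, 380--407.
\bibitem{GB} Ghosh, A. and Basu, A. (2017). Improvements in the small sample efficiency of the minimum $S$-divergence estimators under discrete models. arXiv:1702.03557.
\bibitem{GH} Ghosh, A., Harris, I. R., Maji, A., Basu, A. and Pardo, L. (2017). A generalized divergence for statistical inference. \emph{Bernoulli} 23, 2746--2783.
\bibitem{HB} Harris, I. R. and Basu, A. (1994). Hellinger distance as a penalized log likelihood. \emph{Comm. Statist. Simulation Comput.} 23, 1097--1113.
\bibitem{J} Janson, S. (2012). Simply generated trees, conditioned Galton--Watson trees, random allocations and condensation. \emph{Probab. Surv.} 9, 103--252.
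\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer, Berlin.
\bibitem{L} Lindsay, B. G. (1994). Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Ann. Statist.} 22, 1081--1114.
\bibitem{MBP} Mandal, A., Basu, A. and Pardo, L. (2010). Minimum disparity inference and the empty cell penalty: asymptotic results. \emph{Sankhy\=a A} 72, 376--406.
\bibitem{R} Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.
\bibitem{RW} Ruckstuhl, A. F. and Welsh, A. H. (2001). Robust fitting of the binomial model. \emph{Ann. Statist.} 29, 1117--1136.
\bibitem{Sc} Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35, 634--672.
\bibitem{Si} Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. \emph{J. Amer. Statist. Assoc.} 82, 802--807.
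\bibitem{W} Welz, M. (2026). Robust estimation and inference with categorical data. arXiv:2403.11954, version of September 2026.
\end{thebibliography}

\end{document}
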